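# A Short Proof of the Joint Recall Separation via a Single Induction Head

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models (SSMs) process long sequences cheaply, but their bounded state limits recall. Zhan, Zhao, Zhu and Tang used *multi-query joint recall* to identify which kind of sparse attention repairs this. On a table with $n$ entries, an SSM of dimension $O(\log n)$ followed by locality-sensitive hashing (LSH) attention succeeds in time $O(n\log^2 n)$. An SSM alone, or one followed by a fixed attention pattern, needs quadratic time. We give a simpler, self-contained proof of this separation. For the upper bound, we tag each token with its context and take each attention key to be the previous attention query. Every question then matches exactly one position, and that position holds the answer. Both lower bounds follow from a one-line counting lemma by replaying the questions from a stored state. The proof covers freshly sampled Gaussian hashing and fixed patterns with unequal row sizes. It also removes the dependence of the state dimension on the number of context levels.

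## 1 Introduction

Hybrid sequence models combine a recurrent layer, which compresses the past, with an attention layer, which revisits parts of it. When the attention is sparse, a basic question is whether the revisited positions have to depend on the input.

Zhan et al. [1] answered this question with joint recall, a task in which the value of a key depends on the context block containing it. Their main theoretical result has three parts. SSMs need a linear-size state. SSMs with context-dependent sparse attention (CDSA) solve the task in near-linear time. SSMs with context-independent sparse attention (CISA) need quadratic time.

Theirs is the only earlier proof of this separation that we know. It maintains a context register, a key register, a value register and a token-type flag, and uses the flag to steer attention towards value tokens. Two steps are asserted without a detailed argument. One is that hashing retrieves the right record despite collisions. The other is that the states visible to a fixed pattern must encode the whole table, although some of those states depend on the question.

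In this work, we show that a smaller mechanism suffices, and that both steps can then be proved in a few lines. The tools are standard and are credited in Sec. 5. Our contributions are:

1. We reduce the upper bound to one induction head on context-tagged tokens. Only the context is remembered beyond one step, there is no flag, and the softmax at each question has one term.
2. We derive both lower bounds directly from one counting lemma. For CISA, we bound the total cost over all questions, as well as the largest row of the pattern.
3. We extend the construction to $w$ levels of context with state dimension $O(\log n)$, improving the $O(w\log n)$ of [1].

## 2 Preliminaries

We recall the models of [1] in Secs. 2.1–2.3. Sec. 2.4 states the only two outside facts that we use. Throughout, $\log$ has base 2.

### 2.1 Sparse Attention

Position $i$ has a query $\mathbf Q_i\in\mathbb R^d$, a key $\mathbf K_i\in\mathbb R^d$, a value $\mathbf V_i$, and a set $S_i\subseteq\{1,\dots,i\}$ of at most $k$ visible positions. Its output is the average of $(\mathbf V_j)_{j\in S_i}$ weighted by the softmax of $(\langle\mathbf Q_i,\mathbf K_j\rangle)_{j\in S_i}$, or zero if $S_i$ is empty. In particular, if $S_i=\{j\}$, the output is exactly $\mathbf V_j$.

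In CISA, the sets $S_i$ are fixed in advance, and we write $k_i=|S_i|$. In CDSA, they may depend on the input.

### 2.2 Locality-Sensitive Hashing Attention

We use the sign-bit rule of [1]. Each query and key is centered, by subtracting the mean of its coordinates, and is then scaled to unit length. A matrix $\mathbf H\in\mathbb R^{d\times h}$ of independent standard Gaussians is drawn for the forward pass. The *bin* of a vector records which columns of $\mathbf H$ have positive inner product with it. The set $S_i$ consists of the latest $k$ positions $j\le i$ for which $\mathbf K_j$ is in the bin of $\mathbf Q_i$, or all such positions if there are fewer.

### 2.3 Generalized State-Space Model

A generalized SSM [1, 2] has a finite state set $\mathcal U$ and a fixed initial state $U_0$. On input $x_1,x_2,\dots$, it computes $U_i=u(U_{i-1},x_i)$ and outputs $r(U_i)$, where $u$ and $r$ are arbitrary functions. Put $b=\log|\mathcal U|$. A state with $D$ coordinates of fixed precision has $b=O(D)$.

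In a *two-layer hybrid*, $\mathbf Q_i,\mathbf K_i,\mathbf V_i$ are computed from $U_i$. The prediction at $i$ is therefore a function of $U_i$ and $(U_j)_{j\in S_i}$. Our lower bound uses nothing else about attention.

We measure time as in [1]: arithmetic operations have unit cost, and reading a state costs its dimension. A CISA hybrid thus spends at least $(k_i+1)D$ at position $i$.

### 2.4 Two Standard Facts

**(F1)** If $\mathbf y,\mathbf y'$ are independent and uniform in $\{\pm1\}^s$, then $\Pr[\langle\mathbf y,\mathbf y'\rangle\ge s/2]\le e^{-s/8}$. This is Hoeffding's inequality [3].

**(F2)** Two nonzero vectors at angle $\theta$ have inner products of the same sign with a standard Gaussian vector with probability $1-\theta/\pi$ [4, 5].

## 3 Joint Recall

We define the task in Sec. 3.1 and state the separation in Sec. 3.2.

### 3.1 Formulation

Let $\mathcal C,\mathcal K,\mathcal V$ be disjoint finite sets of contexts, keys and values, with $|\mathcal V|\ge2$. Put $n_c=|\mathcal C|$, $n_k=|\mathcal K|$ and $n=n_cn_k\ge2$. An instance presents a table $T:\mathcal C\times\mathcal K\to\mathcal V$ and then asks for it back:

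$$
\underbrace{\mathtt{A\ a\ 3\ b\ 1\ \ B\ a\ 2\ b\ 3}}_{\text{information}}\quad
\underbrace{\mathtt{B\ b\ ?\ a\ ?\ \ A\ a\ ?\ b\ ?}}_{\text{inquiry}}
$$

The *information component* has one block per context $c$. The block starts with $c$ and lists every key $\kappa$ once, followed by $T(c,\kappa)$. This component ends at position $m=n_c+2n$.

The *inquiry component* lists the blocks, and the keys within each block, in any order. A *question* is a position holding a key $\kappa$ in an inquiry block $c$. There the model must output $T(c,\kappa)$. The slots after the questions may hold a placeholder $\mathtt ?$, hold the correct answers, or be omitted. Our proofs cover all three conventions. The total length is at most $6n$.

A model *solves* the task if, on every instance, all its answers are correct with probability at least $1-\frac1{2n}$ over its internal randomness. For a deterministic model, this means that it never errs.

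### 3.2 Theoretical Analysis

The next three statements give the corollary and the two propositions of [1, Sec. 3.3], in the same order.

#### 3.2.1 SSMs alone

**Proposition 1 (Lower bound for SSMs).** *Let $T$ be uniformly random and independent of the orders of blocks and keys. A generalized SSM answers some question wrongly with probability at least $1-|\mathcal U|/|\mathcal V|^n$.*

#### 3.2.2 SSMs with sparse attention

**Proposition 2 (Upper bound for CDSA).** *For every $0<\varepsilon<1$, there is a two-layer hybrid of an SSM and LSH attention, with $k=1$ and with state dimension and attention width $O(\log n)$, that runs in time $O(n\log n\,\log(n/\varepsilon))$. With probability at least $1-\varepsilon$ over $\mathbf H$, it is correct on all instances simultaneously. In particular, it solves the task in time $O(n\log^2n)$ when $\varepsilon=\frac1{2n}$.*

**Proposition 3 (Lower bound for CISA).** *If a two-layer hybrid of an SSM and CISA solves the task, then*

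$$
(k+1)\,b\ \ge\ n\log|\mathcal V|-1
\qquad\text{and}\qquad
\sum_{\text{questions }t}(k_t+1)\,b\ \ge\ \frac{n^2}{4}\log|\mathcal V|-n .
$$

*Hence, for $k\ge 1$, it needs $\Omega(n/k)$ state dimensions and $\Omega(n^2)$ time.*

*Remark 3.1.* Fixing one good matrix $\mathbf H$ in Proposition 2 gives a deterministic model that never errs. The separation therefore holds whether $\mathbf H$ is resampled or fixed.

*Remark 3.2.* The state in Proposition 2 consists of $O(\log n)$ signs and one token index. It has $O(\log n+\log|\mathcal V|)$ bits, so the separation does not rely on high-precision states.

The proofs are in Appendix A.

## 4 Method

We describe the idea for each direction and then compare with the original argument.

### 4.1 Tagging

Let $c_i$ be the latest context token at or before position $i$, and call $(c_i,x_i)$ the *tag* of position $i$. The upper bound rests on one observation:

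> The tag of a question has occurred exactly once before, and the token after that occurrence is the answer.

So we let $\mathbf Q_i$ encode the tag, and set $\mathbf K_i=\mathbf Q_{i-1}$ and $\mathbf V_i=x_i$. This is an induction head [6, 7]. All that remains is to put different query vectors in different bins.

### 4.2 Replay

The states inside the inquiry depend on what is asked, but they can be recomputed from $U_m$ and the inquiry tokens. A fixed pattern reads the same positions of the information component whatever is asked. So $U_m$ and the states at those positions let us replay every possible question and recover the table. Counting tables gives the lower bound.

### 4.3 Comparison with the Original Proof

| Step | Zhan et al. [1] | This proof |
|---|---|---|
| Recurrent state | Three conditionally overwritten registers and a type flag | One such register, the current token and a one-step delay |
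| Query and key | Distinguished through the flag | One sequence, shifted by one position |
| Retrieval | Collisions and softmax readout not analyzed | One union bound, after which the softmax has one term |
| SSM bound | A factorization lemma from [2] and a double sum | One-line counting lemma |
| CISA bound | The SSM bound and an asserted encoding property | The same lemma, with an explicit decoder |

Facts (F1) and (F2) serve only to prove the collision bound that [1] leaves implicit.

## 5 Related Work

### 5.1 Constructions for Recall

The task, the separation and the use of a register for the latest context are due to Zhan et al. [1]. Matching a token against shifted keys and copying its successor is the induction head of Elhage et al. [6] and Olsson et al. [7]. It underlies recall and copying constructions in [2, 8, 9]. Bhattamishra et al. [10] use nearly orthogonal vectors of logarithmic dimension as attention addresses. We apply these ideas to context-tagged tokens.

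### 5.2 Context-Dependent Sparse Attention

LSH attention was introduced in Reformer [11], and random hyperplane hashing comes from [4, 5]. Liu et al. [12] treat exact-match attention as a special case of nearest-neighbor attention implemented by LSH, and use it for multi-hop induction. Brösamle [13] studies attention to the latest exact match, stores its keys in a trie, and finds induction heads in models trained on associative recall. For a good $\mathbf H$, our attention layer behaves as such a head.

### 5.3 Lower Bounds for Recurrent and Hybrid Models

Proposition 1 uses the state-counting idea of Jelassi et al. [2]. Replaying different questions from a stored state is the classical argument for the one-way indexing problem, which has been applied to recurrent models in [10, 14, 15]. Cooper et al. [16] prove a general SSM lower bound of this kind and construct hybrids for other recall tasks. Ye et al. [17] prove a communication lower bound for block-sparse attention on a different task.

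## 6 Conclusion

Once tokens carry their context, joint recall is solved by one induction head, and hashing locates its unique match in polylogarithmic time. A fixed pattern has to choose its positions before the question is known. On average over the questions, it must therefore read a constant fraction of the information in the table. These two observations give the full separation of [1].

## References

[1] Z. Zhan, J. Zhao, Z. Zhu, J. Tang. Overcoming long-context limitations of state-space models via context-dependent sparse attention. NeurIPS, 2025. arXiv:2507.00449.

[2] S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. ICML, 2024.

[3] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[4] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 1995.

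[5] M. Charikar. Similarity estimation techniques from rounding algorithms. STOC, 2002.

[6] N. Elhage et al. A mathematical framework for transformer circuits. Transformer Circuits Thread, 2021.

[7] C. Olsson et al. In-context learning and induction heads. Transformer Circuits Thread, 2022.

[8] D. Fu et al. Hungry hungry hippos: Towards language modeling with state space models. arXiv:2212.14052.

[9] S. Arora et al. Zoology: Measuring and improving recall in efficient language models. arXiv:2312.04927.

[10] S. Bhattamishra, M. Hahn, P. Blunsom, V. Kanade. Separations in the representational capabilities of transformers and recurrent architectures. arXiv:2406.09347.

[11] N. Kitaev, Ł. Kaiser, A. Levskaya. Reformer: The efficient transformer. ICLR, 2020.

[12] J. Liu, H. Yu, C. Sanford, A. Andoni, D. Hsu. Fast attention mechanisms: a tale of parallelism. arXiv:2509.09001.

[13] M. Brösamle. Latest exact match attention. arXiv:2609.25802.

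[14] S. Arora et al. Simple linear attention language models balance the recall-throughput tradeoff. arXiv:2402.18668.

[15] K. Wen, X. Dang, K. Lyu. RNNs are not transformers (yet): The key bottleneck on in-context retrieval. arXiv:2402.18510.

[16] J. Cooper, I. Diakonikolas, M. Ma, F. Sala. Expressivity-efficiency tradeoffs for hybrid sequence models. arXiv:2603.08859.

[17] X. Ye, X. He, C. Liao, C. Wu, P. Lu. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Both lower bounds use the following lemma.

**Lemma 1 (Counting).** *Let $T$ be uniform on a finite set $\mathcal T$. Let $f$ be a map from $\mathcal T$ to a finite set $\mathcal M$, and let $g$ be a map defined on $\mathcal M$. The pair $(f,g)$ may be random, independently of $T$. Then $\Pr[g(f(T))=T]\le|\mathcal M|/|\mathcal T|$.*

*Proof.* Success requires $T$ to lie in the image of $g$, which has at most $|\mathcal M|$ elements. ∎

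*Proof of Proposition 1.* Condition on the orders, and let $f(T)=U_m$. The decoder $g$ resumes the SSM from this state on the inquiry and arranges its answers in a table. If the slots are to hold answers, $g$ fills them with the answers it has produced. Whenever the model is correct on the whole instance, this simulation sees the true input and returns $T$. By Lemma 1, this has probability at most $|\mathcal U|/|\mathcal V|^n$. ∎

### A.2 Proof of Proposition 2

*Proof.* **Embedding.** Let $N=n_c+n_k+1\le n+2$ and $s=\lceil16\ln N\rceil$. Since $\binom N2e^{-s/8}<1$, (F1) gives $N$ vectors $\mathbf y\in\{\pm1\}^s$ with pairwise cosines at most $1/2$. Replace each by $[\mathbf y,-\mathbf y]$, which has mean zero and preserves the cosines. Assign one of these vectors to each context, one to each key, and the last one to all other tokens. Write $\mathbf z(x)$ for the vector of token $x$.

**Model.** Identify tokens with integers. The state is $U_i=[\mathbf Q_i,\mathbf K_i,\mathbf V_i]$, where

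$$
\mathbf Q_i=[\mathbf z(c_i),\mathbf z(x_i)],\qquad
\mathbf K_i=\mathbf Q_{i-1},\qquad
\mathbf V_i=x_i,
$$

starting from $\mathbf Q_0=[\mathbf z(\mathtt ?),\mathbf z(\mathtt ?)]$. The vector $\mathbf z(c_i)$ equals $\mathbf z(x_i)$ if $x_i$ is a context, and otherwise equals the first half of $\mathbf Q_{i-1}$. So this is an SSM, of dimension $8s+1$. The attention layer reads the three blocks as its query, key and value, with $d=4s$, $k=1$ and $h=\lceil5\ln(N^4/\varepsilon)\rceil$. Its output is the prediction.

**Hashing.** There are at most $N^2$ vectors $[\mathbf z(x),\mathbf z(x')]$, and centering leaves them unchanged. Two distinct ones differ in at least one half, so their cosine is at most $\frac12(1+\frac12)=\frac34<\cos\frac\pi5$. By (F2) and a union bound, some two of them share a bin with probability at most

$$
N^4(4/5)^h\le N^4e^{-h/5}\le\varepsilon .
$$

Outside this event, which does not depend on the instance, $\mathbf K_j$ is in the bin of $\mathbf Q_i$ exactly when $\mathbf Q_{j-1}=\mathbf Q_i$.

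**Retrieval.** Let position $i$ ask for $(c,\kappa)$. The pair $(c,\kappa)$ occurs once in each component. So the only $j\le i$ with $\mathbf Q_{j-1}=\mathbf Q_i$ is the position just after $\kappa$ in information block $c$. Hence $S_i=\{j\}$, and the output is $x_j=T(c,\kappa)$.

**Time.** Keep the latest value of each occupied bin in a binary trie of depth $h$. Each of the at most $6n$ positions costs $O(d)$ for the state update, $O(dh)$ for hashing and $O(h)$ for the trie. The total, including the sampling of $\mathbf H$, is $O(ndh)=O(n\log n\,\log(n/\varepsilon))$. ∎

### A.3 Proof of Proposition 3

*Proof.* Number the contexts $1,\dots,n_c$ and the keys $1,\dots,n_k$, and fix the order of the information component. Let $t$ be the position of the $q$-th question in the $p$-th inquiry block. Put

$$
R=\{p,\dots,n_c\}\times\{q,\dots,n_k\}.
$$

Let $T$ be uniform on the entries in $R$ and equal to one fixed value elsewhere.

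For each $(c,\kappa)\in R$, fix an inquiry whose blocks begin $1,\dots,p-1,c$, and whose keys in block $c$ begin $1,\dots,q-1,\kappa$. It asks for $(c,\kappa)$ at position $t$. All its earlier questions lie outside $R$, so the tokens $x_{m+1},\dots,x_t$ do not depend on $T$.

The set $S_t$ is the same for all these inquiries. Define

$$
f(T)=\bigl(U_m,\ (U_j)_{j\in S_t,\ j\le m}\bigr),
$$

which takes at most $2^{(k_t+1)b}$ values. For each $(c,\kappa)\in R$, the decoder $g$ runs the corresponding inquiry from $U_m$ to obtain $U_{m+1},\dots,U_t$. It then has every state visible at $t$, and records the model's answer as its guess for $T(c,\kappa)$.

If the model is randomized, use the same random choices in all runs. Each of the at most $n$ guesses is wrong with probability at most $\frac1{2n}$, so $g$ recovers $T$ with probability at least $\frac12$. Lemma 1 gives $\frac12\le2^{(k_t+1)b}/|\mathcal V|^{|R|}$, that is,

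$$
(k_t+1)\,b\ \ge\ (n_c-p+1)(n_k-q+1)\log|\mathcal V|-1 .
$$

Taking $p=q=1$ gives the first inequality. Summing over all $p$ and $q$ gives the second, because

$$
\frac{n_c(n_c+1)}2\cdot\frac{n_k(n_k+1)}2\ \ge\ \frac{n^2}4 .
$$

The bounds on dimension and time follow from $b=O(D)$ and the cost $(k_t+1)D$ at position $t$. ∎

## Appendix B: Extension to Multi-level Context

### B.1 Formulation

In the multi-level task [1, Appendix C], the table maps $\mathcal C_1\times\dots\times\mathcal C_w$ to $\mathcal V$, where the vocabularies are disjoint and $n=\prod_a|\mathcal C_a|$. A block of level $a<w$ consists of a token of $\mathcal C_a$ followed by one sub-block for each token of $\mathcal C_{a+1}$. Tokens of $\mathcal C_w$ act as keys. The inquiry may reorder sibling blocks at every level.

Each component has $|\mathcal C_1|\cdots|\mathcal C_a|$ tokens of level $a$ and at most $n$ values or slots. The length $l$ is therefore at most $2(w+1)n$. It is at most $6n$ if every level has at least two tokens.

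### B.2 Upper Bound for CDSA

**Proposition 4 (Multi-level upper bound).** *A two-layer hybrid of an SSM and LSH attention solves the $w$-level task with state dimension $O(\log n)$ in time $O(wn\log^2n)$. If every level has at least two tokens, the time is $O(n\log^2n)$.*

*Proof.* Take $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_{w-1}$ and $\mathcal K=\mathcal C_w$. Let $c_i\in\mathcal C$ list the latest token of each level below $w$, with arbitrary initial entries. Add $c_i$ to the state, using $\lceil\log|\mathcal C_a|\rceil\le2\log|\mathcal C_a|$ bits for level $a$. This takes at most $2\log n$ bits, and each input token overwrites at most one field.

As in Appendix A.2, assign one vector $\mathbf z$ to each element of $\mathcal C\cup\mathcal K$ and one to all other tokens, so that again $N\le n+2$. Define $\mathbf Q_i,\mathbf K_i,\mathbf V_i$ by the same formulas, reading $\mathbf z(c_i)$ from the embedding table. Every pair $(c,\kappa)$ still occurs once in each component, so the hashing and retrieval steps apply unchanged. With $\varepsilon=\frac1{2n}$, the time is $O(l\log^2n)$. ∎
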